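# A Single Energy Estimate for the Two-Phase Theorem of Adaptive Sliding Mode Formation Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the two-phase stability theorem of Mancini, Tataru, Satoh and Capello for Adaptive Boundary-layer Sliding Mode Control (AB-SMC). Their disturbance-free error model and boundedness hypothesis are retained, and their gain condition is relaxed. As in their proof, the conclusions for each phase apply while that phase lasts. One energy inequality shows that the tracking error tends to zero whenever the adaptive gain is eventually monotone. Consequently, the coarse phase ends in finite time for every threshold, and an unending fine phase yields asymptotically exact tracking.

## 1. Introduction

Space interferometry requires separate spacecraft to hold their relative positions with great accuracy while using little thrust. Sliding Mode Control (SMC) is attractive for this task because it is robust and cheap to compute. Its discontinuity is usually smoothed within a boundary layer [2]. The standard analysis then has two stages: the state reaches the layer, and the error is estimated inside it [3].

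### 1.1. Mission Context

The SILVIA mission aims to demonstrate precision formation flying with three spacecraft in low Earth orbit [4]. For this setting, Mancini, Tataru, Satoh and Capello [1] introduced the AB-SMC law. It lowers the slope $K$ of the sliding manifold when the position error exceeds a threshold $Q$ (the coarse phase), and raises it otherwise (the fine phase). Their main result, [1, Theorem 3], describes both phases and the passage from the first to the second.

The proof in [1], the only earlier one known to me, uses three Lyapunov functions. They give a reaching theorem for constant gain, an error bound for constant gain, and a proposition on the gain. Each phase is then reduced to the constant-gain case. Three points of that route need further argument:

- The rate used for finite-time convergence of $K$ degenerates near the threshold.
- The term containing $\dot K$ is discarded as negligible in the fine phase.
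- Asymptotic approach to a set is treated as entry into it.

### 1.2. Proposed Analysis Framework and Main Contributions

The present proof makes no reduction to constant gain. It rests on one property shared by both phases: $K$ is monotone and bounded, so $\dot K$ is integrable. Under the boundedness hypothesis of [1], a single function $V\ge0$ satisfies
$$
\dot V\le-\underline K\,\|\bar p\|^2+C|\dot K|,
$$
where $\bar p$ is the momentum error and $\underline K$ is the least admissible gain. This forces the tracking error to zero in any phase that never ends. For the fine phase, that is the desired convergence. For the coarse phase it is a contradiction, which proves the transition.

The argument also gives more than the original statement. In the table, $k$ is the control gain, $\sigma$ is the layer thickness, and $\mu$ bounds the effect of the frame rotation.

| | Theorem 3 of [1] | Theorem 1 below |
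|---|---|---|
| Gain condition | $k>3\mu/2$ | $k>\mu/2$ |
| Error in an unending fine phase | ultimately bounded | tends to zero |
| Threshold ensuring the transition | $Q=2\sqrt3\sigma/\underline K$ | every $Q>0$ |

The ingredients are classical. Mechanical energy as a Lyapunov function for proportional-derivative feedback goes back to Takegaki and Arimoto [5]. The squared distance to the boundary layer was used by Slotine and Coetsee [6], and quadratic forms in the state and a dead-zone term are studied in [7]. The closest work in method is that of Sakata, Fujimoto and Maruta [8], who analyse port-Hamiltonian SMC by an energy function, without adaptation of the manifold. The explicit coarse-phase bounds use the usual boundary-layer estimates [1, 3]. The contribution here is to combine energy and distance so that both phases are treated at once.

Section 2 recalls the error model, and Section 3 contains the complete proof. Section 4, which the proof does not use, examines how long the phases last. Section 5 concludes.

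## 2. Spacecraft Relative Dynamics

Let $q$ be the position of a deputy relative to the chief in the local-vertical–local-horizontal frame, and let $p$ be the conjugate momentum. Let $T(t)\in SO(3)$ map that frame to the inertial one. For a reference $(q^d,p^d)$, the errors $\bar q=T(q-q^d)$ and $\bar p=p-p^d$ obey
$$
\dot{\bar q}=T(t)\bar p,\qquad \dot{\bar p}=\bar u, \tag{1}
$$
where $\bar u$ is the transformed input. This error system is due to Tabuchi and co-authors (see [1, Section 2]), and it is the system for which [1, Theorem 3] is stated.

Here $T$ may be any continuous, piecewise $C^1$ curve in $SO(3)$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. The symbol $\|\cdot\|$ denotes the Euclidean norm.

## 3. Control Methodology

This section recalls the controller, establishes the energy estimate, and deduces the two-phase theorem.

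### 3.1. Preliminaries

Fix $k,\sigma,\eta,Q>0$ and $\mathcal K=[\underline K,\overline K]$ with $0<\underline K<\overline K$. The AB-SMC law of [1] is
$$
S=KT^\top\bar q+\bar p,\qquad \bar u=-K\bigl(\bar p+2k\,\mathrm{sat}_\sigma(S)\bigr), \tag{2}
$$
$$
\dot K=\mathrm{Proj}_{\mathcal K}\Bigl(\eta(\overline K-K)-\gamma\,h_Q(\bar q)\|\bar q\|_\infty^2\Bigr),\qquad \gamma=\frac{\eta(\overline K-\underline K)}{Q^2}, \tag{3}
$$
with $K(t_0)\in\mathcal K$. The map $\mathrm{sat}_\sigma$ clips each $S_i/\sigma$ to $[-1,1]$. The switch $h_Q$ equals $1$ if $\|\bar q\|_\infty>Q$ and $0$ otherwise. The projection replaces its argument by zero when that argument points out of $\mathcal K$ at an endpoint.

By the choice of $\gamma$, Eq. (3) reads
$$
\dot K=\begin{cases}
\eta(\overline K-K), & \|\bar q\|_\infty\le Q,\\[2pt]
-\eta(K-\underline K)-\gamma\bigl(\|\bar q\|_\infty^2-Q^2\bigr), & \|\bar q\|_\infty>Q,\ K>\underline K,\\[2pt]
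0, & \|\bar q\|_\infty>Q,\ K=\underline K.
\end{cases} \tag{4}
$$
Thus $K$ is monotone in each phase. The standing assumption is that of [1].

**Hypothesis 1.** The solution exists for all $t\ge t_0$, and there are constants $M_q,M_p,\mu$ such that, for all $t\ge t_0$,
$$
\|\bar q\|_\infty\le M_q,\qquad \|\bar p\|_\infty\le M_p,\qquad \|\dot T^\top\bar q\|_\infty\le\mu .
$$

The only auxiliary fact needed is Barbălat's lemma, included with the direct proof from [9].

**Lemma 1.** *If $f:[t_1,\infty)\to\mathbb R^n$ is Lipschitz and $\int_{t_1}^t f$ converges as $t\to\infty$, then $f(t)\to0$.*

*Proof.* With Lipschitz constant $L$, we have $\|f(t)\|\le h^{-1}\|\int_t^{t+h}f\|+Lh$ for all $h>0$. Let $t\to\infty$ and then $h\to0$. ∎

### 3.2. Boundary-Layer SMC and Energy Analysis

Put $z=T^\top\bar q$ and $d=\dot T^\top\bar q$. Equations (1) and (2) give
$$
\dot z=\bar p+d,\qquad \dot S=K\bigl(d-2k\,\mathrm{sat}_\sigma(S)\bigr)+\dot Kz. \tag{5}
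$$

**Proposition 1.** *Let a solution of (1)–(3) satisfy Hypothesis 1, and let $k>\mu/2$. If $K$ is monotone on some interval $[t_1,\infty)$, then $(\bar q,\bar p)\to0$.*

*Proof.* Let $D=S-\sigma\,\mathrm{sat}_\sigma(S)$ be the excess of $S$ over the layer. Set $c=2k/\sigma$, $\beta=cM_p/(2k-\mu)$ and
$$
V=\tfrac12\bigl(\|\bar p\|^2+cK^2\|\bar q\|^2+\beta\|D\|^2\bigr).
$$
Since $\dot{\bar p}=-K\bar p-cK(Kz+\bar p-D)$ and $\bar q^\top\dot{\bar q}=z^\top\bar p$, the terms in $z^\top\bar p$ cancel:
$$
\tfrac{d}{dt}\,\tfrac12\bigl(\|\bar p\|^2+cK^2\|\bar q\|^2\bigr)=-(1+c)K\|\bar p\|^2+cK\,\bar p^\top D+cK\dot K\|\bar q\|^2 .
$$
The function $\frac12\|D\|^2$ is $C^1$ in $S$ with gradient $D$, and $D^\top\mathrm{sat}_\sigma(S)=\|D\|_1$. Hence (5) gives
$$
\tfrac{d}{dt}\,\tfrac12\|D\|^2\le-K(2k-\mu)\|D\|_1+\dot K\,D^\top z .
$$
Now $\bar p^\top D\le M_p\|D\|_1$, and the coefficients of $\dot K$ are bounded. By the choice of $\beta$, there is a constant $C$ with
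$$
\dot V\le-\underline K\,\|\bar p\|^2+C|\dot K|. \tag{6}
$$
Monotonicity gives $\int_{t_1}^\infty|\dot K|\le\overline K-\underline K$. As $V\ge0$, it follows that $\int_{t_1}^\infty\|\bar p\|^2<\infty$.

The functions $z,\bar p,K$ are bounded and have bounded derivatives, so $\|\bar p\|^2$ and $\bar u$ are Lipschitz in time. Lemma 1 applied to $\|\bar p\|^2$ gives $\bar p\to0$. Applied next to $\bar u=\dot{\bar p}$, it gives $\bar u\to0$. By (2), $\mathrm{sat}_\sigma(S)\to0$. Therefore $S\to0$ and $\|\bar q\|=\|S-\bar p\|/K\to0$. ∎

### 3.3. Two-Phase Behaviour with Adaptive Sliding Manifold

For $K_*\in\{\underline K,\overline K\}$, the boundary layer and the error set of [1] are
$$
\mathcal B_S^{K_*}=\bigl\{(\bar q,\bar p):\|K_*T^\top\bar q+\bar p\|_\infty\le\sigma\bigr\},\qquad
\mathcal B_q^{K_*}=\Bigl\{\bar q:\|\bar q\|_\infty\le\frac{2\sqrt3\,\sigma}{K_*}\Bigr\}.
$$

**Theorem 1.** *Let a solution of (1)–(3) satisfy Hypothesis 1, and let $k>\mu/2$. Let $I=[t_1,t_2)$ with $t_0\le t_1<t_2\le\infty$.*

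**(P1)** (Coarse phase: $\|\bar q\|_\infty>Q$ on $I$.) *The gain equals $\underline K$ at every $t\in I$ for which*
$$
\gamma\int_{t_1}^t\bigl(\|\bar q\|_\infty^2-Q^2\bigr)\,d\tau\ \ge\ \overline K-\underline K. \tag{7}
$$
*If $K(t_K)=\underline K$ with $t_K\in I$, put $t_r=t_K+\|S(t_K)\|_\infty/\bigl(\underline K(2k-\mu)\bigr)$. For all $t\in I$ with $t\ge t_r$, the state lies in $\mathcal B_S^{\underline K}$, and $\bar q$ approaches $\mathcal B_q^{\underline K}$ according to*
$$
\|\bar q(t)\|\le e^{-\underline K(t-t_r)}\|\bar q(t_r)\|+\sqrt3\,\sigma/\underline K. \tag{8}
$$

**(P2)** (Fine phase: $\|\bar q\|_\infty\le Q$ on $I$.) *On $I$, the gain satisfies $\overline K-K(t)=(\overline K-K(t_1))e^{-\eta(t-t_1)}$. If $t_2=\infty$, then $(\bar q,\bar p)\to0$, and after a finite time the state remains in $\mathcal B_S^{\overline K}$ and $\bar q$ remains in $\mathcal B_q^{\overline K}$.*

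*Furthermore, for every $Q>0$, each coarse phase ends at a finite time, at which the fine condition $\|\bar q\|_\infty\le Q$ holds. In particular, for $Q=2\sqrt3\sigma/\underline K$, the set $\mathcal B_q^{\underline K}$ is reached in finite time.*

*Proof.* 1. (*Coarse phase*) Integrating (4) gives the first claim, and $K$ then stays at $\underline K$ on $I$. From $t_K$ on, (5) shows that $|S_i|$ decreases at rate at least $\underline K(2k-\mu)$ whenever it exceeds $\sigma$. So $\|S\|_\infty\le\sigma$ from $t_r$ on. Integrating $\dot{\bar q}=-\underline K\bar q+TS$ with $\|TS\|\le\sqrt3\sigma$ gives (8).

2. (*Fine phase*) The formula for $K$ solves (4). If $t_2=\infty$, Proposition 1 gives $(\bar q,\bar p)\to0$, and both inclusions follow.

3. (*Phase transition*) In an unending coarse phase, $K$ would be monotone. Proposition 1 would give $\bar q\to0$, contradicting $\|\bar q\|_\infty>Q$. For $Q=2\sqrt3\sigma/\underline K$, the fine region is exactly $\mathcal B_q^{\underline K}$. ∎

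**Remark 1.** Theorem 1 contains [1, Theorem 3] in the sense in which it is argued there. That proof keeps the phase condition in force throughout, and [1, Remark 4] applies the theorem on intervals where $h_Q$ is constant. The wording in [1] could also be read as imposing the condition at a single instant. Sections 4.1 and 4.2 show that neither (P1) nor (P2) follows from the present assumptions under that reading.

**Remark 2.** Step 1 serves only to supply explicit times. A purely asymptotic version of (P1) concerns an unending coarse phase, which Step 3 excludes. The qualitative theorem therefore follows from (4) and Proposition 1 alone.

## 4. Examples and Results

This section shows why the phase conditions must be imposed on intervals, and then gives a tuning rule that makes the fine phase permanent. Both examples satisfy Hypothesis 1, $k>3\mu/2$ and $Q=2\sqrt3\sigma/\underline K$.

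### 4.1. A Short Coarse Phase

Let $T$ rotate about the third axis, and take $\bar q=xe_3$ and $S=se_3$. Then $d=0$. Choose $k=\sigma=\underline K=1$, $\overline K=2$, $Q=2\sqrt3$ and $\eta=0.12$, so that $\gamma=0.01$. Start from $x=4$, $s=0$, $K=2$. The equations are
$$
\dot x=-Kx+s,\qquad \dot s=-2K\,\mathrm{sat}_1(s)+\dot Kx .
$$
On the box $|x|\le4$, $|s|\le1$ we have $|\dot K|\le0.16$, so the box is invariant. Within it, $|x|$ decreases at rate at least $2$ whenever $|x|\ge3$.

Hence $|x|\le3<Q$ from time $t_0+\frac12$ on, and $K\ge1.92$ at all times. The solution starts in the coarse phase, yet $K$ never reaches $\underline K$.

### 4.2. Repeated Loss of the Fine Phase

This example steers $T$ so that the error repeatedly cuts a corner of the fine region. The frame is artificial and is not that of a Keplerian orbit.

Take $Q=1$, $k=\overline K=100$ and $\sigma=\underline K/(2\sqrt3)$. Choose $\delta>0$ small, and then $\underline K$ and $1/\eta$ sufficiently small in terms of $\delta$. Constants in $O(\cdot)$ are absolute.

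In the plane $\bar q=(x/\sqrt2,x/\sqrt2,y)$, the fine region is the rectangle $R=\{|x|\le\sqrt2,\ |y|\le1\}$. Let $T$ map $\{z_3=0\}$ onto this plane and turn about its normal at rate $\omega(t)$. Motion starting in the plane stays there, and $v=T\bar p$ satisfies
$$
\dot{\bar q}=v,\qquad \dot v=\omega Jv-K(v+200g),\qquad g=T\,\mathrm{sat}_\sigma(S),
$$
where $J$ is the quarter turn. Saturation preserves each closed sector between an axis and an adjacent diagonal. Thus $g$ is within $45^\circ$ of $TS=K\bar q+v$. Also $\|g\|\le\sqrt2$, and $\|g\|\ge1$ outside the layer.

A cycle starts at $A=(\sqrt2,1-\delta)\in R$, with $K=\underline K$, heading $(-50,1)$, and speed in $[1,2]$.

*Crossing.* Keep $\omega=0$ for a time $100\delta$. Then $v$ changes by $O(\delta)$, so $\dot y\in[\frac1{60},\frac1{20}]$. The error stays in $R$ for a time between $20\delta$ and $60\delta$, and leaves through the top side. For large $\eta$, condition (7) restores $K=\underline K$ before the crossing ends.

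Throughout the crossing, $v$ is within $37^\circ$ of $-\bar q$. When $K\ge50$, the vector $K\bar q+v$ is within $3^\circ$ of $\bar q$. Then $v$ is within $85^\circ$ of $-g$, and
$$
\tfrac{d}{dt}\|v\|\ge50\,(200\cos85^\circ-3)>1 .
$$
At all other times the speed falls at rate $O(K)$. By (4), $K\ge50$ from time $1/\eta$ after entry until exit, and afterwards $K-\underline K$ decays exponentially at rate at least $\eta$. The net gain in speed is therefore at least $20\delta-O(1/\eta+\underline K)\ge\delta$. The final speed lies in $[1+\delta,3]$.

*Return.* Continue straight for one unit of length and turn clockwise on a unit circle. Follow its upper common tangent with a second unit circle, which touches the original line of approach from above, two units before $A$. Turn clockwise on the second circle and run straight to $A$. This path has $\|\bar q\|\le6$ and avoids $R$ until it reaches $A$, so $K=\underline K$ along it.

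If $\kappa\in\{0,-1\}$ is the signed curvature, the path is followed by choosing
$$
\omega=\kappa\|v\|+200\,\underline K\,g^\top Jv/\|v\|^2 ,
$$
and $|\omega|\le4$ for speeds in $[1,3]$. For small $\underline K$, the vector $\underline K\bar q+v$ is within $45^\circ$ of $v$, so $g^\top v\ge0$. The loss of speed per unit length is then between $\underline K$ and $O(\underline K)$.

Consequently the path costs at most $\delta$ in speed, and an extra lap of the second circle costs between $2\pi\underline K$ and $\delta$. Insert extra laps as long as the speed exceeds $2$. The solution returns to $A$ with its original heading and with speed in $[1,2]$.

Repeating the cycle gives a bounded solution on $[t_0,\infty)$ with $\|d\|_\infty\le24=:\mu$. It starts in the fine region, yet $K=\underline K$ at arbitrarily large times.

### 4.3. Adaptation Rate Tuning Analysis

Slow adaptation excludes this behaviour. The next result quantifies the advice in [1, Remark 5].

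**Proposition 2.** *Under the assumptions of Theorem 1, let $M=\max\{M_q,Q\}$. Suppose that $Q>\sqrt3\sigma/\underline K$ and $\sqrt3\,\gamma M^3<\underline K(2k-\mu)$. Then the solution eventually remains in the fine phase, and $(\bar q,\bar p,K)\to(0,0,\overline K)$.*

*Proof.* The argument of the projection in (3) is a difference of two numbers in $[0,\gamma M^2]$, so $\|\dot Kz\|_\infty\le\sqrt3\gamma M^3$. By (5), each $|S_i|$ decreases at a rate bounded away from zero while it exceeds $\sigma$, in either phase. Thus eventually $\|S\|_\infty\le\sigma$. Then $\dot{\bar q}=-K\bar q+TS$ gives $\limsup\|\bar q\|\le\sqrt3\sigma/\underline K<Q$, and (P2) applies with $t_2=\infty$. ∎

## 5. Conclusions

Under the boundedness hypothesis of [1] and the condition $k>\mu/2$, the two-phase theorem for AB-SMC follows from one energy inequality and the monotonicity of the gain in each phase. Every coarse phase is finite, and the error vanishes in an unending fine phase. Like the original theorem, these results concern model (1), which contains no thruster noise, thrust limits or uncompensated disturbances. Whether endless switching can occur under fast adaptation for the frame of an actual orbit is not decided here.
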